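# On the Acceleration of Dual Transport and Submodular Minimization from Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the improvement from $1/\varepsilon^2$ to $1/\varepsilon$ sought for the Sinkhorn and Greenkhorn algorithms can be obtained from the order structure of the dual optimal transport (OT) problem alone. Consider an L-convex function on $\mathbb{Z}^n$ with increments bounded by one, together with a known map into $[-K,K]^n$ that does not increase its value. We give a randomized algorithm that minimizes it to expected error $\varepsilon\in(0,1]$ with an expected $\widetilde{\mathcal{O}}(nK/\varepsilon)$ function evaluations. It follows that every submodular function $2^{[n]}\to[-1,1]$ can be minimized to expected error $\varepsilon$ with $\widetilde{\mathcal{O}}(n/\varepsilon)$ evaluations, improving the $\widetilde{\mathcal{O}}(n/\varepsilon^2)$ bound of Axelrod, Liu and Sidford. It also follows that the dual of OT between an arbitrary measure and $n$ atoms, with a bounded cost $C$, can be solved with $\widetilde{\mathcal{O}}(n\|C\|_\infty/\varepsilon)$ evaluations of the dual objective. These bounds count exact evaluations. The remaining work is polynomial in the real-arithmetic model, but is not nearly linear.

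## 1 Introduction

The standard algorithms for optimal transport work on the dual problem, adjusting one potential per atom until the marginals agree. The Sinkhorn algorithm [8] adjusts all the potentials on one side at once, and the Greenkhorn algorithm [2] adjusts them one at a time. For measures with $n$ atoms, both reach accuracy $\varepsilon$ after the equivalent of $\widetilde{\mathcal{O}}(1/\varepsilon^2)$ dual gradients [11, 18].

Lin, Ho and Jordan [19] proposed to improve this rate by adding momentum to the coordinate updates. Their argument passes from the $\ell_\infty$-norm to the $\ell_2$-norm and loses a power of $n$. The journal version [20] gives $\widetilde{\mathcal{O}}(n^{1/3}/\varepsilon^{4/3})$ accelerated Sinkhorn iterations; see [7] for a recent local analysis. For general convex functions that are smooth in the $\ell_\infty$-norm, dimension-free acceleration is impossible [14]. For an explicit cost matrix, area convexity gives $\widetilde{\mathcal{O}}(1/\varepsilon)$ iterations [16], and interior-point methods give a total time of $\widetilde{\mathcal{O}}(n^2)$ [4]. Both methods work with the entries of the transportation plan. They do not cover a setting raised at the end of [19], in which one measure has continuous support. This leads us to ask whether the dual objective can be accelerated as a black box.

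Besides convexity, the dual objective has two basic properties. It is submodular, since raising one potential draws mass away from the other atoms, and it is invariant under adding a constant to all potentials. Such functions are called *L-convex* [23]. The class includes the Lovász extensions [21] of submodular set functions, so our question contains the complexity of approximate *submodular function minimization* (SFM).

For set functions with values in $[-1,1]$, Chakrabarty et al. [6] used $\widetilde{\mathcal{O}}(n^{5/3}/\varepsilon^2)$ evaluations, Hamoudi et al. [15] used $\widetilde{\mathcal{O}}(n^{3/2}/\varepsilon^2)$, and Axelrod, Liu and Sidford [3] used $\widetilde{\mathcal{O}}(n/\varepsilon^2)$. The last is the best published bound with nearly linear dependence on $n$ that we know of. All three inherit the factor $1/\varepsilon^2$ from stochastic subgradient descent. Cutting-plane methods use $\widetilde{\mathcal{O}}(n^2)$ evaluations [17], and accelerated rates are known when the function is given as a sum of simple terms [24].

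Our contributions are as follows.

1. We introduce the *Walkhorn algorithm*, which minimizes an L-convex function with $\widetilde{\mathcal{O}}(nK/\varepsilon)$ evaluations in expectation, assuming unit increments and a known value-nonincreasing map into $[-K,K]^n$ (Theorem 4.2).

2. We solve approximate SFM with $\widetilde{\mathcal{O}}(n/\varepsilon)$ evaluations, assuming only that the values lie in $[-1,1]$ (Theorem 5.1). For integer values in $[-M,M]$, we find an exact minimizer with $\widetilde{\mathcal{O}}(nM)$ evaluations, compared with $\widetilde{\mathcal{O}}(nM^2)$ in [3].

3. We solve the dual OT problem between any probability measure and $n$ atoms, for any bounded cost, with $\widetilde{\mathcal{O}}(n\|C\|_\infty/\varepsilon)$ evaluations of the dual objective (Theorem 5.2). This is the cost of $\widetilde{\mathcal{O}}(\|C\|_\infty/\varepsilon)$ finite-difference gradients. It does not improve the running time for an explicit cost matrix.

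The main obstacle is that smoothing a black-box function makes its gradient noisy, and momentum accumulates the noise. We let noise enter only through exchanges of momentum between pairs of coordinates, balanced by exactly the friction that preserves a Gibbs density. We then show that this friction does not slow the descent.

Several ingredients come from earlier work. We use randomized smoothing [10], over-relaxation [1], and conservative Hamiltonian dynamics for optimization [9, 26]. Pairwise thermostats that conserve momentum come from dissipative particle dynamics [12, 22]. Our sampler adapts the binary search on telescoping marginals of [6, 3] and calls the double greedy algorithm [5].

**Organization.** Section 2 states the assumptions and the properties of the smoothed objective. Section 3 presents the algorithm and proves its convergence. Section 4 bounds the number of evaluations, and Section 5 treats SFM and OT. We conclude in Section 6 and collect some elementary proofs in Appendix A.

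**Notation.** We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. The vectors $e_i$ are the standard basis, $e_{ij}=e_i-e_j$, and $\mathbf 1_S$ is the indicator of $S$, with $\mathbf 1=\mathbf 1_{[n]}$. Scalar maps act on vectors coordinatewise. Constants in $\mathcal O(\cdot)$ are absolute, and $\widetilde{\mathcal O}(\cdot)$ hides a fixed power of the logarithm of its argument. A *query* is one exact evaluation of the objective. Real arithmetic, elementary functions and uniform random numbers have unit cost.

## 2 Problem Setup

### 2.1 Dual OT and L-convex functions

Let $r$ be a probability measure on a Polish space, let $l$ be a probability vector on $[n]$, and let $C(\xi,j)\in[0,\|C\|_\infty]$ be a measurable cost. By Kantorovich duality [25, 13], the OT cost is $-\min\varphi$, where

$$\varphi(u)=\int\max_{j}\big(u_j-C(\xi,j)\big)\,r(d\xi)-\langle l,u\rangle. \tag{1}$$

On a grid, a rescaling of $\varphi$ satisfies the following assumptions on $F:\mathbb Z^n\to\mathbb R$.

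- **(A1)** $F(p)+F(p')\ge F(p\vee p')+F(p\wedge p')$ and $F(p+\mathbf 1)=F(p)$.
- **(A2)** $|F(p+\mathbf 1_S)-F(p)|\le1$ for all $p$ and all $S\subseteq[n]$.
- **(A3)** We are given an integer $K\ge1$ and a map $\Pi:\mathbb Z^n\to\mathbb Z^n\cap[-K,K]^n$, computable in polynomial time without queries, with $F(\Pi p)\le F(p)$.

By (A3), the minimum $F^*$ is attained at some $p^*$ with $\|p^*\|_\infty\le K$. Given $\varepsilon\in(0,1]$, let $N=\lceil C_0nK/\varepsilon\rceil$ for a sufficiently large absolute constant $C_0$, and set

$$\delta=N^{-10},\quad h=\delta^{20},\quad L=400\log N,\quad \Gamma=100L^5,\quad D=\lceil L^3/\varepsilon\rceil,\quad T=KD.$$

Thus $e^{-L}=h^2$, $L^{10}\le N$ and $T\le N^2$. We extend $F$ to $\mathbb R^n$, with grid spacing $D$, by

$$f(x)=\int_0^D F\big(\lceil (x-a\mathbf 1)/D\rceil\big)\,da .$$

Let $x_{ij}\in(-D/2,D/2]$ denote $x_i-x_j$ reduced modulo $D$. We call $x$ *generic* if $x_{ij}\neq0$ for all $i\ne j$.

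### 2.2 Some key properties

The first lemma collects standard facts of discrete convex analysis [23]. A proof is given in Section A.1.

**Lemma 2.1.** *The function $f$ has the following properties.*

*(a) It is convex, $f(Dp)=DF(p)$, and $f^*:=\min f=DF^*$. Any $x$ can be rounded, with $n+1$ queries, to a point $p$ with $DF(p)\le f(x)$.*

*(b) At a generic $x$, its gradient satisfies $\|g(x)\|_1\le2$ and*

$$g_i(x)=F(p+e_i)-F(p),\qquad p=\lceil (x-x_i\mathbf 1)/D\rceil. \tag{2}$$

*(c) If the scalar maps $q$ and $\mathrm{id}-q$ are nondecreasing, then for all $o,y\in\mathbb R^n$ and $a\in\mathbb R$,*

$$f(o+aq(y))+f(o-aq(y))\le f(o+ay)+f(o-ay).$$

We next define the smoothing noise. Let $\psi(a)\propto(e^{-|a|}-e^{-L})_+$ be a probability density. It is 1-Lipschitz and satisfies $\psi(a)\le e^{-|a|}$. Set

$$z=\zeta+\theta\sigma,$$

where the $\zeta_i$ have density $\psi$, $\sigma$ is uniform on $\{0,1\}^n$, and the scalar $\theta$ is uniform on $[0,1]$, all independently. Then $\|z\|_\infty\le L+1$. Given $\theta$, the $z_i$ are independent with density $\psi_\theta(a)=\frac12(\psi(a)+\psi(a-\theta))$. The term $\theta\sigma$ is what makes the sampler of Section 4 possible.

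For $s\in(0,1]$ and $\|x-Y\|_\infty\le3L+1$, define

$$\gamma_s(Y,x)=\mathbb E\,g(P),\qquad P=Y+s(x+z-Y).$$

Note that $\|P-Y\|_\infty\le5Ls$, and that $\gamma_1$ does not depend on $Y$.

**Lemma 2.2.** *There are symmetric weights $w_{ij}=w_{ij}(s,Y,x)\in[0,2]$ such that*

$$\partial_x\gamma_s=\sum_{i<j}w_{ij}\,e_{ij}e_{ij}^\top,\qquad \partial_s\gamma_s=-\frac1{s^2}\sum_{i<j}w_{ij}Y_{ij}\,e_{ij}. \tag{3}$$

*They are $\mathcal O(n)$-Lipschitz in $x$ for the $\ell_\infty$-norm, and $w_{ij}=0$ unless $|Y_{ij}|\le10Ls$.*

*Proof.* Fix $i$. Define $p\in\mathbb Z^n$ and the offsets $\lambda_k$ by

$$p_k=(Y_k-Y_i+Y_{ik})/D,\qquad \lambda_k=(x_i-Y_i)-(x_k-Y_k)+Y_{ik}/s.$$

For $R\not\ni i$, let $G(R)=F(p+\mathbf 1_R+e_i)-F(p+\mathbf 1_R)$. This function is nonincreasing by (A1), and $|G|\le1$ by (A2). We have $P_k-P_i=Dp_k+s(z_k-z_i-\lambda_k)$, and the last term has absolute value at most $D/2+10L<D$. Hence (2) gives $g_i(P)=G(\{k\ne i:z_k>z_i+\lambda_k\})$ almost surely.

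Given $(\theta,z_i)$, the expectation of this quantity is multilinear in the probabilities of the events $\{z_k>z_i+\lambda_k\}$. Therefore

$$w_{ij}:=\frac{\partial(\gamma_s)_i}{\partial\lambda_j}=\mathbb E\Big[\psi_\theta(z_i+\lambda_j)\big(G(R)-G(R\cup\{j\})\big)\Big], \tag{4}$$

where $R=\{k\ne i,j:z_k>z_i+\lambda_k\}$. This lies in $[0,2]$ and is $\mathcal O(1)$-Lipschitz in each $\lambda_k$. It vanishes unless $|\lambda_j|\le2L+2$, which forces $|Y_{ij}|\le10Ls$. The weights are symmetric because $s\gamma_s$ is the gradient in $x$ of the $C^2$ function $\mathbb Ef(P)$. The chain rule now gives (3). □

We keep the iterates bounded with the *clipping map*

$$q(a)=\log\frac{1+e^{L+a}}{e^a+e^L}.$$

It is an odd bijection from $\mathbb R$ to $(-L,L)$ with $0<q'<1$. The next lemma, proved in Section A.2, says that the energy removed by clipping pays for the amount clipped.

**Lemma 2.3.** *For every $a\in\mathbb R$,*

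$$\frac{e^{|a-q(a)|}\,e^{-a^2/2}}{q'(a)}\le\big(1+\mathcal O(h^2)\big)\,e^{-q(a)^2/2}.$$

## 3 Walkhorn: An Accelerated Pairwise Algorithm

The algorithm keeps two copies of the potentials and moves them alternately. During a *sweep*, the copy $u$ rests and the copy $x=u+y$ moves with velocity $v$. At the end of the sweep they exchange roles.

Let $\mu$ be the probability measure on $[\delta,1-\delta]$ with density proportional to $1/(s(1-s))$, and let $\omega(s)=\int_0^s a\,\mu(da)$. The normalizing constant is at most $L/20$, so

$$\omega(1)=\tfrac12,\qquad \omega(s)\le\min\{s,\tfrac12\},\qquad \omega'(s)\ge20/L\ \text{ on }(\delta,1-\delta). \tag{5}$$

With $z'$ an independent copy of $z$, define

$$U(u,y)=\int\mathbb E f\big(u+sy+(1-s)z'+sz\big)\,\mu(ds),\qquad \bar\gamma_s=\mathbb E\,\gamma_s(u+z',u+y).$$

For $\|y\|_\infty\le2L$, we have

$$\nabla_yU=\int\bar\gamma_s\,d\omega(s),\qquad |U(u,y)-f(u)|=\mathcal O(L). \tag{6}$$

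The ideal motion in a sweep is $\dot y=v$ and $\dot v=-y-n\nabla_yU$, but $\nabla_yU$ is too expensive to compute. We replace it by $\frac12g(Y)$ for a fixed point $Y$ near $u$, and deliver the difference through random updates of two coordinates of $v$.

**Anchors.** An *anchor* is a point $Y=u+z$, conditioned on $|Y_{ij}|>10L\delta$ for all $i\ne j$. This event has probability at least $1-10n^2L\delta\ge1/2$. On it, $\gamma_\delta(Y,x)=g(Y)$.

**Collisions.** A *collision* $(i,j,\alpha,\beta)$ is the update

$$v\leftarrow v+\big(\varsigma Z-\alpha(v_i-v_j)\big)e_{ij},\qquad \varsigma=\sqrt{2\alpha(1-\alpha)}, \tag{7}$$

where $Z$ has density proportional to $(1+\beta a/\varsigma)e^{-a^2/2}$ on $[-L,L]$.

Collisions are drawn from a measure $\mathcal R$ that depends on $u$, $y$, $Y$, a level $\tau\in[\delta,1]$ and a phase $\phi\in[-\frac12,\frac12]$, but not on $v$. It is the sum of the two parts below, over $i<j$ and $s\in[\delta,1]$. In the second part, $Y'=u+z'$ is not conditioned.

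| Part | Mass | $\beta$ |
|---|---|---|
| Anchored | $\dfrac{n\Gamma}{2\tau s^2}\,\tilde w_{ij}(s,Y,x)\,ds$ | $\tau Y_{ij}/\Gamma$ |
| Averaged | $\dfrac{n\Gamma\,\omega(s)}{\tau s^2}\,\tilde w_{ij}(s,Y',x)\,ds\,\mathbb P(dY')$ | $-\tau Y'_{ij}/\Gamma$ |

In both parts, $\alpha=s^2\tau^2/(L\Gamma\cos\phi)$. The $\tilde w_{ij}$ may be any nonnegative weights with $0\le w_{ij}-\tilde w_{ij}=\mathcal O(h^2)$. Section 4 specifies them.

---

**Algorithm 1:** WALKHORN$(p^0)$

**Input:** $p^0\in\mathbb Z^n\cap[-K,K]^n$. Draw $u-Dp^0$, $y$ and $v$ independently and uniformly from $[-1,1]^n$.

**for** $t=0,\dots,T-1$ **do**

- Record $u^t=u$, draw an anchor $Y$, and set $\tau=\delta$.
- **for** $k=1,\dots,1/h$, with $\phi=kh-\frac12$, **do**
  - **Step 1:** $(y,v)\leftarrow\big(y\cos h+v\sin h,\ v\cos h-y\sin h-\frac{hn}2g(Y)\big)$.
  - **Step 2:** Apply a collision drawn from the subprobability measure $h\mathcal R$. With the remaining probability, do nothing.
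  - **Step 3:** $v\leftarrow q(v)$.
  - **Step 4:** If $kh>\delta$, then with probability $2/k$ draw a new anchor $Y$ and set $\tau=kh$.
- **Step 5:** $(u,y)\leftarrow\big(u+\frac12(y+q(y)),\,-q(y)\big)$.

**Output:** Record $u^T=u$, round $u^0,\dots,u^T$ by Lemma 2.1(a), and return the best point.

---

Each sweep starts with $\|y\|_\infty\le L$, and each inner iteration starts with $\|v\|_\infty\le L$. Hence $\|y\|_\infty\le2L$ and $\|v\|_\infty\le L+2$ throughout, and $\|u^{t+1}-u^t\|_\infty\le2L$. Lemma 2.2 gives $|\beta|/\varsigma\le10L\sqrt{L/\Gamma}=1/L$, so the density of $Z$ is nonnegative. The total mass of $\mathcal R$ is at most $n^3\Gamma\delta^{-3}\le\delta^{-4}$, so Step 2 is well defined.

### 3.1 Technical lemmas

Let $Q$ be the total amount clipped, that is, the sum of $\|v-q(v)\|_1$ over all executions of Step 3 and of $\|y-q(y)\|_1$ over all executions of Step 5. We show that $\mathbb EQ$ can be large only if $f$ decreases, and that it must be large if $f$ stays far above its minimum.

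We write $\mathrm{err}$ for any scalar or vector of size $\mathcal O(h^2\delta^{-10})$. Over all $T/h$ inner iterations, such errors sum to $\mathcal O(T\delta^{10})$.

**Lemma 3.1.** *Let $\Psi_Y(y)=\int_\delta^1\big(\frac12\gamma_s(Y,u+y)+\omega(s)\bar\gamma_s\big)ds$. For $\|v\|_\infty\le L+2$,*

$$\int\beta\,e_{ij}\,d\mathcal R=\frac n2g(Y)-n\nabla_yU+\mathrm{err}, \tag{8}$$

$$\int\alpha(v_i-v_j)\,e_{ij}\,d\mathcal R=\frac{n\tau}{L\cos\phi}\,(\partial_y\Psi_Y)\,v+\mathrm{err}. \tag{9}$$

*Proof.* Replacing $\tilde w$ by $w$ changes each left-hand side by $\mathrm{err}$. Then (9) follows from the first identity in (3). By the second, the left-hand side of (8) becomes

$$n\int_\delta^1\Big(-\tfrac12\partial_s\gamma_s+\omega\,\partial_s\bar\gamma_s\Big)ds=\frac n2\big(g(Y)-\gamma_1\big)+\frac n2\bar\gamma_1-n\int\bar\gamma_s\,d\omega .$$

Since $\gamma_1=\bar\gamma_1$, identity (8) follows from (6). □

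**Lemma 3.2.** *The iterates of the Walkhorn algorithm satisfy*

$$\mathbb EQ\le n\big(f(Dp^0)-\mathbb Ef(u^T)\big)+\mathcal O(nL).$$

*Proof.* Define

$$\rho(u,y,v)=\exp\big(-nU(u,y)-\tfrac12\|y\|_2^2-\tfrac12\|v\|_2^2\big).$$

The *weighted law* of the state is the measure $A\mapsto\mathbb E[e^{Q};(u,y,v)\in A]$, where $Q$ counts the clipping so far. We will prove two claims.

(i) Fix $u$, $Y$ and $\tau$. If the weighted density of $(y,v)$ is at most $c\rho$ before Step 1, then it is at most $(1+\mathrm{err})c\rho$ after Step 3.

(ii) The same statement holds for the weighted density of $(u,y,v)$ across Step 5.

Assume these for now. Given $u$, the sequence of pairs $(Y,\tau)$ used in a sweep is independent of the past and of the randomness in Step 2. We may therefore fix this sequence, apply (i) repeatedly, and average. By (6), the initial density $8^{-n}$ is at most $e^{nf(Dp^0)+\mathcal O(nL)}\rho$. The product of all the factors $1+\mathrm{err}$ is at most two, so the final weighted density obeys the same bound.

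Multiply that bound by $e^{nU}$ and integrate. Since $u^T$ lies in a fixed cube of side $\mathcal O(LT)$, the final state satisfies

$$\mathbb E\,e^{Q+nU}\le e^{nf(Dp^0)+\mathcal O(nL)}.$$

Jensen's inequality and (6) give the lemma.

**Proof of claim (i):** Step 1 preserves volume. If it maps $(y_0,v_0)$ to $(y,v)$, then

$$\|y_0\|_2^2+\|v_0\|_2^2=\|y\|_2^2+\big\|v+\tfrac{hn}2g(Y)\big\|_2^2,\qquad y-y_0=hv+\mathcal O(h^2nL).$$

The Hessian of $U$ in $y$ has entries $\mathcal O(n)$ by Lemma 2.2. After Step 1, the density is therefore at most

$$c\rho\cdot\Big(1+hn\big\langle\nabla_yU-\tfrac12g(Y),v\big\rangle+\mathrm{err}\Big). \tag{10}$$

Next consider one collision applied to a standard Gaussian vector. If $Z$ were also standard Gaussian, then (7) would send $a=(v_i-v_j)/\sqrt2$ to $(1-2\alpha)a+2\sqrt{\alpha(1-\alpha)}Z$. The output $v'$ would again be standard Gaussian. Given $v'$, the variable $Z$ would be Gaussian with mean $\varsigma(v_i'-v_j')$ and variance at most one. For $\|v'\|_\infty\le L+2$, this mean is at most one in absolute value. With the actual law of $Z$, the output density is thus the Gaussian density multiplied by

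$$\frac{\mathbb E\big[(1+\beta Z/\varsigma)\mathbb 1_{|Z|\le L}\mid v'\big]}{\mathbb P(|Z|\le L)}=1+\beta(v'_i-v'_j)+\mathcal O(h^2),$$

where the left-hand side is computed for Gaussian $Z$.

The measure $\mathcal R$ does not depend on $v$. Hence Step 2 adds $h\langle\int\beta e_{ij}\,d\mathcal R,v\rangle$ to the factor in (10), up to cross terms of size $\mathcal O(h^2\delta^{-4}nL)$. By (8), the two terms of order $h$ cancel. Finally, Lemma 2.3 shows that Step 3, including the increase of $Q$, costs a factor $1+\mathcal O(nh^2)$.

**Proof of claim (ii):** Step 5 fixes the midpoint $o=u+y/2$ and sends $y$ to $-q(y)$. Its Jacobian is $\prod_iq'(y_i)$. Both $\mu$ and the law of $z_s=(1-s)z'+sz$ are invariant under $s\mapsto1-s$. Therefore

$$U=\frac12\int\mathbb E\Big[f\big(o+z_s+(s-\tfrac12)y\big)+f\big(o+z_s-(s-\tfrac12)y\big)\Big]\mu(ds).$$

By Lemma 2.1(c), Step 5 does not increase $U$. The claim now follows from Lemma 2.3. □

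We turn to the *momentum* $m=v\cos\phi+y\sin\phi$. Here $\phi$ advances by $h$ in Step 1 and returns from $\frac12$ to $-\frac12$ in Step 5. The rotation in Step 1 leaves $m$ unchanged. Steps 3 and 5 change it by at most the amount clipped, in $\ell_1$-norm. Let $m^t$ be its value at the start of sweep $t$, and let $Q^t$ be the amount clipped in that sweep. Set $d^t=Dp^*-u^t$, so that $\|d^t\|_\infty\le3LT$.

**Lemma 3.3.** *For every sweep $t$,*

$$\mathbb E\langle m^{t+1}-m^t,d^t\rangle\ge\frac n4\,\mathbb E\big[f(u^t)-f^*\big]-3LT\,\mathbb EQ^t-\mathcal O(nL).$$

*Proof.* Condition on the state at the start of the sweep, and drop the superscript from $u$ and $d$. Define

$$B=f(u)-f^*-13L,\qquad \ell(\gamma)=-\langle\gamma,d\rangle-B.$$

For a generic $P$ with $\|P-u\|_\infty\le3L+1$, convexity and Lemma 2.1(b) give

$$\langle g(P),d\rangle\le f^*-f(P)+2(3L+1)\le-B.$$

Every $\gamma_s$ and $\bar\gamma_s$ in the sweep is an average of such gradients. On all of them, $0\le\ell\le N^3$. Put

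$$\Lambda_Y(y)=\int_\delta^1\Big(\tfrac12\ell(\gamma_s(Y,u+y))+\omega(s)\ell(\bar\gamma_s)\Big)ds\ge0,\qquad W=\langle m,d\rangle-\frac{n\tau}L\Lambda_Y(y).$$

We follow $W$ through one inner iteration.

The variable $Z$ in (7) satisfies $\varsigma\,\mathbb EZ=\beta+\mathcal O(h^2)$. By Lemma 3.1, the conditional mean change of $m$ in Steps 1 and 2 is

$$-hn\cos\phi\,\nabla_yU-\frac{n\tau}L(\partial_y\Psi_Y)\,hv+\mathrm{err}.$$

By the Lipschitz bound in Lemma 2.2, the second term equals $-\frac{n\tau}L(\Psi_Y(y)-\Psi_Y(y_0))+\mathrm{err}$, where $y_0$ is the value before Step 1. Its inner product with $d$ cancels the change of $-\frac{n\tau}L\Lambda_Y$. Up to $N^3\mathrm{err}$, the mean change of $W$ is thus

$$hn\cos\phi\Big(\frac B2+\int\ell(\bar\gamma_s)\,d\omega\Big)\ \ge\ \frac{hnB\cos\phi}2+\frac{10hn}L\int_\delta^{1-\delta}\ell(\bar\gamma_s)\,ds, \tag{11}$$

where we used (5) and $\cos\phi\ge1/2$.

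Step 4 draws a new anchor with probability at most $2/k$. The anchor is conditioned on an event of probability at least $1/2$, and $\ell$ is affine and nonnegative on the vectors in question. Hence $\mathbb E\ell(\gamma_s(Y,x))\le2\ell(\bar\gamma_s)$ for the new anchor. Discarding the old term $\Lambda_Y$ can only increase $W$. The mean decrease of $W$ in Step 4 is therefore at most

$$\frac2k\cdot\frac{nkh}L\cdot\frac32\int_\delta^1\ell(\bar\gamma_s)\,ds\le\frac{3hn}L\int_\delta^{1-\delta}\ell(\bar\gamma_s)\,ds+hn\delta N^3.$$

Steps 2 and 3 do not change $y$, so this integral is the same as the one in (11) and is absorbed by it. Steps 3 and 5 change $\langle m,d\rangle$ by at most $3LT\,Q^t$ in total.

At the start of the sweep, $W\ge\langle m,d\rangle-n\delta N^3$. Just before Step 5, $W\le\langle m,d\rangle$. Summing over the inner iterations and using $h\sum_k\cos\phi\in[\frac12,1]$ proves the lemma. □

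### 3.2 Main results

The two preceding lemmas show that one run removes a $1/\mathcal O(L)$ fraction of the objective gap.

**Theorem 3.4.** *Under (A1)–(A3), the output $p$ of Algorithm 1 satisfies*

$$\mathbb EF(p)-F^*\le\Big(1-\frac1{13L}\Big)\big(F(p^0)-F^*\big)+\mathcal O\Big(\frac LD\Big).$$

*Proof.* Let $\Delta_t=\mathbb Ef(u^t)-f^*$ and $\Delta_{\rm in}=f(Dp^0)-f^*$. We have $\|m^t\|_1\le2nL$ and $\|d^{t+1}-d^t\|_\infty\le2L$. Summation by parts gives

$$\sum_{t<T}\langle m^{t+1}-m^t,d^t\rangle=\mathcal O(nL^2T).$$

Summing Lemma 3.3 over $t$, and then applying Lemma 3.2, we obtain

$$\frac1{4T}\sum_{t<T}\Delta_t\le\frac{3L}n\,\mathbb EQ+\mathcal O(L^2)\le3L(\Delta_{\rm in}-\Delta_T)+\mathcal O(L^2).$$

Hence $(3L+\frac14)\min_{t\le T}\Delta_t\le3L\Delta_{\rm in}+\mathcal O(L^2)$. By Lemma 2.1(a), $D(\mathbb EF(p)-F^*)\le\min_t\Delta_t$, and the theorem follows. □

## 4 Sampling Collisions with Few Queries

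It remains to implement Step 2 without computing the weights $w_{ij}$. We do so by rejection sampling, which makes no query in most inner iterations.

### 4.1 Technical lemmas

**Lemma 4.1.** *Let $Y$ be an anchor, and let $D/\Delta\ge16$ be a power of two. With $\mathcal O(n)$ queries, one can compute a number $M(Y,\Delta)=\mathcal O(1)$ with the following properties.*

*(a) Over the draw of the anchor, $\mathbb EM(Y,\Delta)=\mathcal O(\Delta)$.*

*(b) Let $(s,Y',x)$ be admissible in Lemma 2.2, and put $P^0=Y'+s(x-Y')$. Suppose that $\|P^0+sz-Y\|_\infty\le\Delta/2$ whenever $\|z\|_\infty\le L+1$. Then a procedure using $\mathcal O(\log n)$ queries returns each pair $\{i,j\}$ with probability $\tilde w_{ij}(s,Y',x)/M(Y,\Delta)$, and otherwise returns nothing. The weights $\tilde w_{ij}\ge0$ depend only on $(s,Y',x)$ and satisfy $0\le w_{ij}-\tilde w_{ij}=\mathcal O(h^2)$. They vanish if $M(Y,\Delta)=0$.*

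*Proof.* Divide the circle $\mathbb R/D\mathbb Z$ into the arcs $[b\Delta,(b+1)\Delta)$. Let $I_b$ be the set of indices $k$ with $Y_k$ in arc $b$, and let $J_b=I_{b-1}\cup I_b\cup I_{b+1}$.

When working with a given $b$, translate all points by a vector in $D\mathbb Z^n$, and translate $F$ accordingly, so that $|Y_k-b\Delta|\le D/2$ for all $k$. Let $H=\{k:Y_k\ge(b+2)\Delta\}$, and define

$$F_b(S)=F(\mathbf 1_{H\cup S})-F(\mathbf 1_H)-\langle g(Y),\mathbf 1_S\rangle,\qquad S\subseteq J_b.$$

By (2), the numbers $g_k(Y)$ for $k\in J_b$ are the increments obtained by adding $J_b$ to $H$ in decreasing order of $Y$. Hence $F_b$ is submodular and nonnegative, with $F_b(\emptyset)=F_b(J_b)=0$.

The deterministic double greedy algorithm [5] finds at least one third of the maximum of a nonnegative submodular function, using a linear number of queries. It gives a number $M_b$ with $\max F_b\le M_b\le3\max F_b$. Set $M=32\sum_bM_b$. The total cost is $\mathcal O(\sum_b|J_b|)=\mathcal O(n)$ queries. We prove $M=\mathcal O(1)$ and part (a) in Section A.3.

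*The procedure.* Choose $b$ with probability proportional to $M_b$, and draw $\zeta$ and $\sigma$. List $A=\{k\in J_b:\sigma_k=1\}$ and $A'=J_b\setminus A$ in decreasing order of $P^0+s\zeta$. For the prefixes $A_a$ and $A'_{a'}$ of these lists, let

$$V(a,a')=F_b(A_a)+F_b(A'_{a'})-F_b(A_a\cup A'_{a'}).$$

This vanishes when $a=0$ or $a'=0$. If $i$ and $j$ are the last elements of the two prefixes, the mixed difference

$$c_{ij}=V(a,a')-V(a-1,a')-V(a,a'-1)+V(a-1,a'-1)$$

is nonnegative by submodularity. Thus $V$ is the distribution function of the masses $c_{ij}$, whose total is $F_b(A)+F_b(A')\le2M_b$. Two binary searches select $(i,j)$ with probability $c_{ij}/(2M_b)$. With the remaining probability, return nothing.

Set $\theta=\zeta_j-\zeta_i+(P^0_j-P^0_i)/s$. Reject unless $i\in I_b$, $\theta\in[0,1]$ and $|\zeta_i|,|\zeta_j|\le L-1$. Otherwise return $\{i,j\}$ with probability

$$\frac18\cdot\frac{\psi_\theta(\zeta_i+\theta)\,\psi_\theta(\zeta_j)}{\psi(\zeta_i)\,\psi(\zeta_j)}.$$

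This is at most one, because $\psi(a\pm\theta)/\psi(a)\le e/(1-e^{-1})$ for $|a|\le L-1$.

*The output law.* Fix $i\in I_b$. For any $P=P^0+sz$, we have $|P_k-P_i|<D$ for all $k$. The indices in $H$ satisfy $P_k>P_i$, and those outside $H\cup J_b$ satisfy $P_k<P_i$. In particular, $w_{ij}=0$ for $j\notin J_b$. For $j\in J_b$, we have $|Y'_i-Y'_j|\le3\Delta+10L<D/2$, so the offset in (4) is $\lambda_j=(P_i^0-P_j^0)/s$.

Now take $z=\zeta+\theta\sigma$ with the value of $\theta$ chosen above. Then $P_i=P_j$. The indices listed before $i$ in $A$, or before $j$ in $A'$, are exactly those $k\in J_b$ with $P_k>P_i$. So $c_{ij}$ is the drop in $g_i$ when $P_j$ passes above $P_i$, which is the difference $G(R)-G(R\cup\{j\})$ in (4).

The event $\{\sigma_i=1,\sigma_j=0\}$ has probability $1/4$. The change of variables $(\zeta_i,\zeta_j)\mapsto(\theta,z_i)$ has Jacobian one, and $\zeta_j=z_i+\lambda_j$. The ordered pair $(i,j)$ is therefore returned with probability

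$$\frac{32M_b}{M}\cdot\frac1{2M_b}\cdot\frac14\cdot\frac18\,\hat w_{ij}=\frac{\hat w_{ij}}{2M}.$$

Here $\hat w_{ij}$ is the expectation (4) restricted to $|z_i-\theta|\le L-1$ and $|z_i+\lambda_j|\le L-1$. If $M_b=0$, all the $c_{ij}$ vanish, and so does $\hat w_{ij}$. Outside the restricted region, one of $\psi_\theta(z_i)$ and $\psi_\theta(z_i+\lambda_j)$ is $\mathcal O(e^{-L})$, and the other integrates to at most one. Hence $0\le w_{ij}-\hat w_{ij}=\mathcal O(h^2)$. Taking $\tilde w_{ij}=\frac12(\hat w_{ij}+\hat w_{ji})$ proves (b). □

### 4.2 Main results

---

**Algorithm 2:** Minimizing $F$ by WALKHORN

**Step 1:** Set $p=0$.

**Step 2:** Repeat $p\leftarrow\Pi(\text{WALKHORN}(p))$ a total of $\lceil13L\log(4K/\varepsilon)\rceil$ times.

**Output:** $p$.

---

**Theorem 4.2.** *Let $F$ satisfy (A1)–(A3), and let $\varepsilon\in(0,1]$. Algorithm 2 returns $p$ with $\mathbb EF(p)\le F^*+\varepsilon$, using an expected*

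$$\widetilde{\mathcal O}\Big(\frac{nK}\varepsilon\Big)$$

*queries and an expected $\mathrm{poly}(nK/\varepsilon)$ other operations. Every query point has $\ell_\infty$-norm $\mathcal O(KL)$.*

*Proof.* By (A1) and (A2), $F(0)-F^*\le2K$. Iterating Theorem 3.4 gives a final expected gap of at most $\varepsilon/2+\mathcal O(L^2/D)\le\varepsilon$.

To implement Step 2 of Algorithm 1, choose $\Delta(s)\in[10Ls,20Ls)$ so that $D/\Delta(s)$ is a power of two. There are $\mathcal O(L)$ such scales for $s\in[\delta,1]$. For each anchor, compute $g(Y)$ and preprocess all the scales by Lemma 4.1, using $\mathcal O(nL)$ queries. A sweep has $1+\sum_{k>\delta/h}2/k=\mathcal O(L)$ anchors in expectation.

The hypothesis of Lemma 4.1(b) holds with $\Delta(s)$ for the anchored part of $\mathcal R$. It holds with $\Delta(1)$ for the averaged part, whose points lie within $4L+2$ of $Y$. In each inner iteration, propose at most one part and one value of $s$, with respective densities

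$$\frac{hn\Gamma}{2\tau s^2}M(Y,\Delta(s))\qquad\text{and}\qquad\frac{hn\Gamma\omega(s)}{\tau s^2}M(Y,\Delta(1)).$$

Their total mass is less than one. After a proposal, draw $Y'$ if the part is averaged, and run the sampler. The resulting collision has law exactly $h\mathcal R$.

Given $u$, the current anchor is independent of $\tau$. By Lemma 4.1(a) and (5), the probability of a proposal is at most

$$hn\Gamma\,\mathbb E[1/\tau]\int_\delta^1\frac{\mathcal O(L)}s\,ds=\mathcal O(hn\Gamma L^2)\,\mathbb E[1/\tau].$$

Let $a_k$ be the value of $\mathbb E[1/\tau]$ after inner iteration $k$. Then $a_k=1/\delta$ for $kh\le\delta$, and afterwards $a_k=(1-\frac2k)a_{k-1}+\frac2{k^2h}$. Induction gives $a_k\le2/(kh)$, so $h\sum_ka_k=\mathcal O(L)$.

A sweep therefore makes $\mathcal O(n\Gamma L^3)$ proposals and $\mathcal O(nL^9)$ queries in expectation. Algorithm 2 performs $\mathcal O(L^2T)=\mathcal O(KL^5/\varepsilon)$ sweeps, which gives $\mathcal O(nKL^{14}/\varepsilon)$ queries. The other work is polynomial because $1/h$ is polynomial in $N$. The bound on the query points follows from $\|u^t\|_\infty=\mathcal O(LKD)$. □

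## 5 Submodular Minimization and Optimal Transport

### 5.1 Complexity analysis for submodular minimization

**Theorem 5.1.** *Let $F_0:2^{[n]}\to[-1,1]$ be submodular, and let $\varepsilon\in(0,1]$. A randomized algorithm returns $S$ with $\mathbb EF_0(S)\le\min F_0+\varepsilon$, using an expected $\widetilde{\mathcal O}(n/\varepsilon)$ evaluations of $F_0$ and $\mathrm{poly}(n/\varepsilon)$ other operations.*

*If instead $F_0$ has integer values in $[-M,M]$, an exact minimizer is found with probability at least $2/3$, using an expected $\widetilde{\mathcal O}(nM)$ evaluations.*

*Proof.* For $p=(p_0,\dots,p_n)\in\mathbb Z^{n+1}$, let $S_k=\{i\in[n]:p_i-p_0\ge k\}$. Define $F$ by

$$\begin{aligned}6F(p)=F_0(S_1)&+\sum_{k\ge2}\big[F_0(S_k)-F_0(\emptyset)+2\cdot\mathbb 1_{S_k\ne\emptyset}\big]\\&+\sum_{k\le0}\big[F_0(S_k)-F_0([n])+2\cdot\mathbb 1_{S_k\ne[n]}\big].\end{aligned}$$

Clearly $F(p+\mathbf 1)=F(p)$. Let $\hat F_0$ be the Lovász extension of $F_0-F_0(\emptyset)$, which is submodular on $\mathbb R^n$ [21, 23]. Up to an affine function of $p_0$, the right-hand side equals

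$$\hat F_0(p_1,\dots,p_n)+2\max\{p_0,p_1-1,\dots,p_n-1\}-2\min\{p_0,\dots,p_n\}.$$

Each term is submodular, so (A1) holds.

Adding an indicator vector to $p$ changes $(p_i-p_0)_{i\in[n]}$ by $\pm\mathbf 1_S$ for some $S$. Every subgradient $g$ of $\hat F_0$ satisfies

$$F_0([n])-F_0([n]\setminus S)\le\langle g,\mathbf 1_S\rangle\le F_0(S)-F_0(\emptyset).$$

So the terms involving $F_0$ change by at most two in total. The indicator terms change by at most four, and (A2) holds.

Every bracket is nonnegative. Thus (A3) holds with $K=1$ and $\Pi p=(0,\mathbf 1_{S_1})$, and $6F(\Pi p)=F_0(S_1)$. Apply Theorem 4.2 with accuracy $\varepsilon/6$, and return $S_1$. Each query to $F$ has norm $\mathcal O(L)$, so it costs $\mathcal O(L)$ evaluations of $F_0$.

For integer values, apply this result to $F_0/M$ with $\varepsilon=1/(3M)$, and use Markov's inequality. □

The bound is subquadratic in $n$ whenever $\varepsilon\ge n^{-1+c}$ for a fixed $c>0$. The bound of [3] is subquadratic only when $\varepsilon$ is well above $n^{-1/2}$.

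### 5.2 Complexity analysis for optimal transport

**Theorem 5.2.** *Let $r$, $l$ and $C$ be as in Section 2.1, and let $0<\varepsilon\le\|C\|_\infty$. Given $\|C\|_\infty$ and exact evaluations of the dual objective (1), a randomized algorithm returns $\hat u$ with $\mathbb E\varphi(\hat u)\le\min\varphi+\varepsilon$, using an expected $\widetilde{\mathcal O}(n\|C\|_\infty/\varepsilon)$ evaluations. In particular, $-\varphi(\hat u)$ is a lower bound on the OT cost with expected error at most $\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/2$, $F(p)=\varphi(\eta p)/\eta$ and $K=\lceil\|C\|_\infty/\eta\rceil$. A maximum of shifted coordinates is submodular, and both measures have mass one, so (A1) holds. Adding $\eta\mathbf 1_S$ to $u$ raises both the integral in (1) and $\langle l,u\rangle$ by amounts in $[0,\eta]$, so (A2) holds.

For (A3), subtract $\max_jp_j$ from every coordinate, and then raise all coordinates below $-K$ to $-K$. After the first operation, the maximum in (1) is at least $-\|C\|_\infty$. The second operation therefore leaves it unchanged, and can only increase $\langle l,u\rangle$.

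Rounding a minimizer of $\varphi$ down to $\eta\mathbb Z^n$ costs at most $\eta$. Theorem 4.2 with accuracy one costs another $\eta$. □

No density or regularity of $r$ is needed, and no entropic regularization is used.

## 6 Conclusion

Submodularity and translation invariance are enough to accelerate the dual OT problem from $1/\varepsilon^2$ to $1/\varepsilon$ in the evaluation model, with only logarithmic losses in the dimension. The same argument reduces the query complexity of approximate SFM to $\widetilde{\mathcal O}(n/\varepsilon)$.

Two questions remain. First, the logarithmic factors and the work between queries are large, so we make no claim of practical efficiency. It would be valuable to match the query bound in total running time. Second, we have no matching lower bound, and we do not know whether the dependence on $\varepsilon$ can be made sublinear while the dependence on $n$ stays nearly linear.

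## A Technical Proofs

### A.1 Proof of Lemma 2.1

The integrand defining $f$ is $D$-periodic in $a$ and takes at most $n+1$ values on $[0,D)$. When $x=Dp$, it equals $F(p)$. This proves (a), except for convexity.

The function $f$ is continuous and invariant along $\mathbf 1$. It is submodular because rounding commutes with $\vee$ and $\wedge$. The Hessian of any mollification of $f$ thus has nonpositive off-diagonal entries and zero row sums. It is a nonnegative combination of the matrices $e_{ij}e_{ij}^\top$, so $f$ is convex.

At a generic $x$, raising $x_i$ slightly moves only the jump of the integrand at $a=x_i$, which gives (2). By convexity and (A2), $D\langle g(x),\mathbf 1_S\rangle\le f(x+D\mathbf 1_S)-f(x)\le D$. Together with $\langle g(x),\mathbf 1\rangle=0$, this gives $\|g(x)\|_1\le2$.

For (c), we may mollify $f$. Let $\chi=y-q(y)$ and $y_\lambda=q(y)+\lambda\chi$ for $\lambda\in[0,1]$. Then

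$$\frac d{d\lambda}\big[f(o+ay_\lambda)+f(o-ay_\lambda)\big]=a^2\int_{-1}^1\chi^\top\nabla^2f(o+\xi ay_\lambda)\,y_\lambda\,d\xi.$$

The coordinates of both $\chi$ and $y_\lambda$ are ordered as those of $y$. Hence $\langle\chi,e_{ij}\rangle\langle y_\lambda,e_{ij}\rangle\ge0$ for all $i,j$, and the derivative is nonnegative. □

### A.2 Proof of Lemma 2.3

By symmetry, assume $a\ge0$. Direct computation gives

$$\chi:=a-q(a)=\log\frac{1+e^{a-L}}{1+e^{-a-L}},\qquad \frac1{q'(a)}=e^\chi\,\frac{(1+e^{-a-L})^2}{1-e^{-2L}}.$$

Since $a^2-q(a)^2\ge a\chi$, the logarithm of the ratio of the left-hand side to $e^{-q(a)^2/2}$ is at most $\chi(2-a/2)+\mathcal O(e^{-L})$. The first term is nonpositive for $a\ge4$. For $a\le4$, we have $\chi\le e^{4-L}$. □

### A.3 The bounds on $M$ in Lemma 4.1

Fix a residue class of $b$ modulo four. The corresponding unions of three arcs are disjoint. Within each of them, permute the positions of the indices so that a maximizer $S_b$ of $F_b$ comes first. This gives a generic point $\tilde Y$, and (2) shows that $F_b(S_b)=\langle g(\tilde Y)-g(Y),\mathbf 1_{S_b}\rangle$. The sum over the class is at most $\|g(\tilde Y)-g(Y)\|_1\le4$. Hence $\sum_b\max F_b\le16$ and $M=\mathcal O(1)$.

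For part (a), we may now assume $3\Delta\le1$. By submodularity and (2),

$$\max F_b\le\sum_{k\in J_b}F_b(\{k\})\le\sum_{k\in J_b}\big[g_k(Y+3\Delta e_k)-g_k(Y)\big].$$

Each $k$ belongs to three of the sets $J_b$. The summands are nonnegative, so we may drop the conditioning on the anchor at the cost of a factor of two. The density $\psi$ satisfies

$$|\psi(a-3\Delta)-\psi(a)|\le3e\Delta\big(\psi(a)+e^{-L}\mathbb 1_{|a|\le L+1}\big).$$

Shifting the integration variable $\zeta_k$ and using $|g_k|\le1$, we find

$$\sum_k\mathbb E\big[g_k(Y+3\Delta e_k)-g_k(Y)\big]\le3e\Delta\big(\mathbb E\|g(Y)\|_1+2n(L+1)e^{-L}\big)=\mathcal O(\Delta).$$

This proves part (a). □
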